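# Sybil-Proof Diffusion Auctions with I.I.D. Values: Tight Revenue Bounds, and the Exact Optimum for Uniform Values on Branching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion auction is Sybil-proof if no buyer gains by misreporting her value, withholding invitations or creating fake identities. Chen et al. showed that no such auction is optimal in the worst case, and asked for another way to compare them. We compare them by expected revenue, for one item and i.i.d. continuous values, allowing randomization and arbitrary referral rewards.

On an unknown network of at most $N$ buyers, the best guaranteed fraction of Myerson's revenue is $\Theta(\log\log N/\log N)$ for the worst value distribution. On branching networks, where the part hidden behind each buyer has the same law, the Sybil tax mechanism (STM) with an explicit reserve price is exactly optimal for uniform values. For regular distributions on $[0,\bar v]$ satisfying a concavity condition, one inequality decides whether STM is optimal or rewards do better. On branching networks where the seller has $k$ neighbors, an ironed STM earns at least $k/(k+1)$ of Myerson's revenue. For regular values, one more neighbor lets STM without a reserve earn at least Myerson's revenue from the entire original network.

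## 1 Introduction

A seller in a social network can reach most buyers only through other buyers, who compete with the people they invite. Diffusion auctions, introduced by Li et al. [12], make it safe to pass on the invitation, usually by paying intermediate buyers. Chen, Deng, Wang, Wu and Zhao [6] observed that fake identities can collect these payments. They defined Sybil-proofness for this setting and achieved it with the Sybil tax mechanism (STM).

They also asked whether their mechanisms are the best possible. In the worst case the question has no useful answer. They proved that every deterministic, individually rational, non-deficit and Sybil-proof auction is beaten by an arbitrarily large factor by another one on some input. They left open how else such auctions should be compared.

In classical auctions, the standard comparison is expected revenue, and Myerson [13] found the optimum. On a network the problem is harder. A buyer can remove a whole part of the market or invent one, and the seller can respond with lotteries and payments to losers. We study the problem with all of these possibilities present.

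### 1.1 Our Contribution

We consider one item and i.i.d. values with a density and a finite mean. The benchmark is the revenue of Myerson's auction with direct access to every buyer. Our upper bounds on revenue cover all individually rational Sybil-proof mechanisms, including randomized ones that pay rewards or run deficits.

**Arbitrary networks.** Suppose the seller knows the value distribution and a bound $N$ on the number of buyers. A deterministic Sybil-proof mechanism earns an $\Omega(\log\log N/\log N)$ fraction of the benchmark on every such network (Theorem 1). For a suitable distribution, which depends on $N$, no Sybil-proof mechanism improves this order (Theorem 2). The same bounds hold for the welfare of non-deficit mechanisms.

**The exact optimum on branching networks.** These random networks include finite Galton–Watson trees and may contain cycles. For uniform values, STM with an explicit reserve price is optimal on every branching network. For regular distributions on $[0,\bar v]$ satisfying a concavity condition, STM with its best reserve $\kappa$ is optimal if and only if
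$$\kappa+F(\kappa)/f(\kappa)\ge \bar v$$
(Theorem 3). Otherwise a referral reward strictly increases revenue.

**The loss on branching networks.** With $k$ neighbors of the seller, an ironed STM earns at least $k/(k+1)$ of the benchmark. This ratio is tight for it, even against the best Sybil-proof mechanism (Theorem 4). For regular values, STM with no reserve and one extra neighbor earns at least the benchmark of the original network (Theorem 5).

### 1.2 Related Literature

The closest work on revenue does not impose Sybil-proofness. Zhang, Zheng and Zhao [18] give an optimal diffusion auction for each known number of buyers, and show that none is optimal on all networks. Our "leaders" are their potential winners. Their closest-winner mechanism is, for i.i.d. values, STM with Myerson's reserve, and they also study shifted reserves. Bhattacharyya et al. [3] optimize within a specified class of referral auctions. Huang et al. [10] analyze reserve prices for the mechanism of [12].

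STM with a reserve already appears in the appendix of [6]. Our contribution concerning it is the right reserve and the proofs of optimality and approximation. Other Sybil-proof network auctions are given by Xiao et al. [16] and, using randomization, by Zhang et al. [17]. To our knowledge, these works do not determine the best expected revenue under Sybil-proofness.

Several ideas come from other areas. The construction in Theorem 2 is in the spirit of the lower bound of Hajiaghayi, Kleinberg and Sandholm [9] for online auctions with an unknown number of bidders. Here the mechanism sees all bids and may compensate losers. Theorem 4 on a single line corresponds to the prophet inequality for a geometric horizon [1].

Branching models of referral are used in [7, 11]. Our optimality proof combines duality for optimal stopping [15], a representation by maxima of the kind studied in [2], and the treatment of one-sided incentive constraints in [5, 8]. Theorem 5 extends the theorem of Bulow and Klemperer [4] and ends with their argument.

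## 2 Preliminaries

We use the model of [6], with randomization allowed and no externally verified identities. A seller $s$ has one item and a known set $r(s)$ of $k\ge1$ neighbors. Buyer $i$ has a type $\theta_i=(v_i,r(i))$, consisting of a value and a set of neighbors. Values and bids lie in a closed interval $I$ with endpoints $0\le\underline v<\bar v\le\infty$.

Each buyer reports a bid and invites some of her neighbors. The invitations form a finite directed graph. A mechanism maps the reports of the buyers reachable from $s$, measurably, to winning probabilities $\pi_i$ with $\sum_i\pi_i\le1$ and expected payments $t_i\in\mathbb R$. Unreachable buyers receive and pay nothing.

Buyer $i$ *dominates* $j$ if every path from $s$ to $j$ contains $i$. Let $\alpha(i)$ be the set of reachable buyers she dominates, including herself, and let $A(i)$ be the set of all other reachable buyers.

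Names come from a countable ordered set. We order the reachable buyers by distance from $s$, and then by name. We do not require anonymity. Our mechanisms become anonymous if the order on names is drawn at random.

### 2.1 Individual Rationality and Sybil-Proofness

**Definition 1 (IR).** A mechanism is *individually rational* if $v_i\pi_i(\theta)-t_i(\theta)\ge0$ for every profile $\theta$ and buyer $i$. It is *non-deficit* if $\sum_i t_i(\theta)\ge0$ for every $\theta$.

In an *attack*, buyer $i$ controls a finite set $\Phi$ of identities: herself and any unused names she chooses. Each identity bids in $I$ and invites a subset of $\Phi\cup r(i)$. The other buyers' reports are unchanged.

**Definition 2 (SP).** A mechanism is *Sybil-proof* if, for every profile $\theta$, every buyer $i$, and every profile $\theta'$ produced by an attack of $i$,
$$v_i\pi_i(\theta)-t_i(\theta)\ \ge\ \sum_{j\in\Phi}\big(v_i\pi_j(\theta')-t_j(\theta')\big).$$
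It is *incentive compatible* (IC) if this holds for attacks with $\Phi=\{i\}$.

These conditions must hold on all profiles, whatever the prior. We write $\mathcal R$ and $\mathcal{SW}$ for expected revenue and expected welfare under truthful reports.

### 2.2 Values and the Benchmark

Values are drawn independently of each other and of the network from a distribution $F$. It has a finite mean and a density $f$ that is positive on the interior of $I$. We call $F$ *regular* if, on the interior, $f$ is continuous and
$$\varphi(v)=v-\frac{1-F(v)}{f(v)}$$
is strictly increasing.

The *ironed virtual value* $\sigma(v)$ is the slope, at $q=1-F(v)$, of the least concave majorant of $q\mapsto qF^{-1}(1-q)$. It is nondecreasing, satisfies $\sigma(v)\le v$, and equals $\varphi$ for regular $F$.

**Fact 1 (Myerson [13]).**

1. The highest expected revenue of a truthful IR auction with $n$ directly accessible bidders is
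$$\mathrm{OPT}_n=\mathbb E\max\{0,\sigma(v_1),\dots,\sigma(v_n)\}.$$
It is attained by an auction in which each bidder faces a price determined by the other bids.
2. If $P$ is a nonempty set of the form $\{v\in I:\sigma(v)\ge c\}$ or $\{v\in I:\sigma(v)>c\}$, then
$$(\inf P)\Pr[v\in P]=\mathbb E[\sigma(v);\,v\in P].$$

On a fixed network, an SP mechanism is a truthful auction. Thus $\mathrm{OPT}_n$ bounds the revenue of every IR and SP mechanism on a network with $n$ buyers.

### 2.3 Branching Networks

A *block* is a finite directed graph with a root from which every vertex is reachable, and in which no non-root vertex dominates another vertex. Examples are the root alone, a star, a clique and an undirected cycle.

**Definition 3.** A *branching network* is generated as follows. The seller is the root of a random block, with an arbitrary law, in which she has $k$ neighbors. Every buyer then independently becomes the root of a block of new buyers, drawn from a common law, and the process repeats. Buyers are named by their positions in this construction.

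We assume that the network is almost surely finite, that a buyer's block is nontrivial with positive probability, and that the highest value $M$ in the network has a finite mean.

Stars give Galton–Watson trees. The seller's block can be any network in which no buyer dominates another.

The descendants of $i$ are exactly $\alpha(i)\setminus\{i\}$. Together with their values and edges, they form her *following* $T_i$. Conditional on the presence of $i$, on $v_i$, and on everything else outside $T_i$, the following has a fixed law $\mathcal T$.

Let $Z(T)$ be the highest value in $T$, with $Z(\emptyset)=\sigma(Z(\emptyset))=-\infty$. We write $Z$ for $Z(T)$ with $T\sim\mathcal T$, and put $H(v)=\Pr[Z\le v]$. Finiteness of the network gives $H(v)\ge\Pr[T=\emptyset]>0$. The benchmark is $\mathrm{OPT}=\mathbb E[\sigma(M)^+]$.

## 3 Analysis of the Sybil Attack

We first record what an attacker cannot change.

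**Lemma 1.** *Fix the reports of everyone except a reachable buyer $i$. The following are the same under all attacks of $i$:*

- *the dominators of $i$;*
- *the set $A(j)$ for every dominator $j$ of $i$, including $i$ herself;*
- *the list of buyers who precede $i$.*

*Every reachable fake identity of $i$ lies in $\alpha(i)$, comes after $i$, and is reachable from $i$ within $\Phi$.*

*Proof.* Only members of $\Phi$ can invite a fake identity. A path to one therefore visits $i$ and stays in $\Phi$ after its last visit to $i$. This proves the last sentence.

An attack changes only edges that a path can use after visiting $i$. No simple path to $i$ uses such an edge. Neither does a path that avoids a dominator of $i$, or a path of length at most the distance from $s$ to $i$. ∎

Next we derive a restriction on all SP mechanisms. Fix a profile in which $i$ is reachable. We may attach to her any following $T$: a set of new buyers, reachable from $i$, whose incident edges stay within $T\cup\{i\}$. Let $u(v,T)$ and $x(v,T)$ be her truthful utility and winning probability when her value is $v$ and $T$ is attached.

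**Lemma 2.** *Every IR and SP mechanism satisfies:*

1. $u(v,T)=u(\underline v,T)+\int_{\underline v}^v x(y,T)\,dy$, *with* $u(\underline v,T)\ge0$;
2. $u(v,T)\ge u(v,\emptyset)$;
3. $u(v,T)=u(v,\emptyset)$ *whenever* $v\ge Z(T)$.

*Proof.* Part 1 is the envelope formula for truthful bidding, together with IR. Part 2 holds because $i$ can decline to invite anyone in $T$.

For part 3, suppose that $T$ is absent and that $i$ creates it from fake identities. IR at the resulting profile gives $t_j\le v_j\pi_j$ for each $j\in T$. The attack therefore earns at least
$$u(v,T)+\sum_{j\in T}(v-v_j)\pi_j\ \ge\ u(v,T).$$
By SP, this is at most $u(v,\emptyset)$. ∎

Lemma 2 is the only consequence of SP needed for Theorem 2 and for the optimality in Theorem 3.

## 4 Price Ladder Mechanism

In this section the network is arbitrary. The seller knows $F$ and a bound $N$ on the number of buyers.

> **Price Ladder Mechanism (PLM)**
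>
> 1. Let $J\ge2$ be the least integer with $J^J\ge N$. For $1\le j\le J$, put $d_j=F^{-1}(1-J^{-j})$. Let $p_j$ be the smallest maximizer of $p(1-F(p))$ over $p\ge d_j$.
> 2. Group 1 consists of the first buyer. For $2\le j\le J$, group $j$ consists of the buyers in positions $J^{j-2}+1,\dots,J^{j-1}$. Later buyers receive no offer.
> 3. The first buyer whose bid is at least the price $p_j$ of her group wins and pays that price. Nobody else pays or is paid.

Prices never fall along the order, so a fake identity cannot obtain a better offer than its owner.

**Theorem 1.** *PLM is IR, non-deficit and SP. On every network with $n\le N$ buyers, it earns at least $\mathrm{OPT}_n/(16J)$. With prices $d_j$ in place of $p_j$, it has the same three properties and welfare at least $\mathbb E[\max_i v_i]/(8J)$.*

Randomization and rewards do not improve the order of this guarantee.

**Theorem 2.** *Let $K\ge2$ be an integer and let $k\le K^K$. There is a distribution $F$ such that every IR and SP mechanism has revenue at most $36\,\mathrm{OPT}_n/K$ on some network with $k$ neighbors of the seller and $n\le K^{3K}$ buyers. If the mechanism is non-deficit, the same bound holds for its welfare.*

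Both $J$ and the largest $K$ with $K^{3K}\le N$ are $\Theta(\log N/\log\log N)$. Hence, with $\mathcal M$ ranging over IR and SP mechanisms,
$$\inf_F\ \sup_{\mathcal M}\ \inf_{G:\,|G|\le N}\ \frac{\mathcal R^{\mathcal M}(G)}{\mathrm{OPT}_{|G|}}=\Theta\!\left(\frac{\log\log N}{\log N}\right).$$

The proofs are in Appendix A. For Theorem 2, we take lines of $K$ very different lengths, each with its own scale of top values. By Lemma 2(3), serving one scale requires offering utility to buyers who invite nobody. By Lemma 2(2), those offers remain in force on the longest line. Replacing them with cash is too expensive, so all $K$ scales must share one unit of allocation probability.

For a single line, the loss is due to Sybil-proofness alone.

**Observation 1.** *For $k=1$, there is an IR, non-deficit and IC mechanism that earns at least $(1-1/n)\mathrm{OPT}_n$ on the line with $n$ buyers, for every $n$.*

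## 5 Sybil Tax Mechanism with a Reserve

### 5.1 The Mechanism and Its Revenue

We state STM in a form that permits ironing. A *score* is a nondecreasing function of the bid.

> **STM with a score and a reserve score $z$**
>
> 1. Rank the buyers by score, breaking ties in favor of earlier buyers.
> 2. Call $i$ a *leader* if her score is at least $z$ and she outranks everyone in $A(i)$.
> 3. The earliest leader, if there is one, wins. She pays the infimum of the bids that make her a leader. Nobody else pays or is paid.

When the score is the bid and the reserve is $\kappa$, we write $\mathrm{STM}[\kappa]$. Apart from ties, this is the reserve-price version of STM in [6].

**Lemma 3.** *For every score and reserve, STM is IR, non-deficit and SP. It sells exactly when the highest score is at least $z$, and the winner dominates the top-ranked buyer.*

Now consider a branching network, and use $\sigma$ as the score. Put $h(t)=\Pr[\sigma(Z)\le t]$ and define
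$$\psi(y)=y-\int_y^\infty\Big(\frac1{h(t)}-1\Big)\,dt. \tag{1}$$
The integral is finite because $h$ is bounded away from zero and $\mathbb E M<\infty$. The function $\psi$ is continuous and strictly increasing, and has a unique zero $z^*\ge0$.

**Lemma 4.** *On a branching network, for every score and reserve, the winner's following has law $\mathcal T$ and is independent of her value, conditional on a sale. With score $\sigma$ and a finite reserve score $z$,*
$$\mathcal R=\mathbb E[\psi(\sigma(M));\ \sigma(M)\ge z]. \tag{2}$$

Both lemmas are proved in Appendix B. By (2), the best reserve score is $z^*$. We call the resulting mechanism $\mathrm{STM}^*$. Its revenue is
$$\mathcal R^*=\mathbb E[\psi(\sigma(M))^+]. \tag{3}$$
The reserve depends on $F$ and on the law of a following. It depends neither on $k$ nor on the seller's block.

### 5.2 Exact Optimality

Suppose $F$ is regular and $\underline v=0$. Fact 1(2) gives $\mathbb E\varphi(v)=0$ and $\sup\varphi=\bar v$, while (1) gives $0\le z^*<\bar v$. Hence $\kappa=\varphi^{-1}(z^*)$ lies in $(0,\bar v)$, and $\mathrm{STM}^*=\mathrm{STM}[\kappa]$.

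**Definition 4.** A regular distribution on $[0,\bar v]$, with $\bar v<\infty$, is *peak-concave* if each of
$$S(p)=p(1-F(p)),\qquad B(p)=(\bar v-p)F(p)$$
has a positive derivative between zero and its maximizer, and is concave from its maximizer onward.

The function $S$ is the profit from selling at price $p$. The function $B$ is the profit from offering to buy the item back at price $p$ for resale at $\bar v$.

**Theorem 3 (Main).** *Consider a branching network and a regular $F$ with $\underline v=0$. Let $\kappa=\varphi^{-1}(z^*)$.*

1. *If $F$ is peak-concave and $\kappa+F(\kappa)/f(\kappa)\ge\bar v$, then $\mathrm{STM}[\kappa]$ maximizes expected revenue among all IR and SP mechanisms.*
2. *If $\kappa+F(\kappa)/f(\kappa)<\bar v$, then a deterministic, IR, non-deficit and SP mechanism with a referral reward earns strictly more than $\mathrm{STM}[\kappa]$.*

The quantity $v+F(v)/f(v)$ is the virtual cost of Myerson and Satterthwaite [14]. A buyer who can afford the reserve effectively owns the item, because she can shut out her following. A reward is an offer to buy it back. The inequality in part 1 says that, at the margin, this is unprofitable even for the cheapest owner and the highest resale price.

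For part 1, we charge the seller a shadow price $\psi(\varphi(M))^+$ for the item. Lemma 2 lets us show that no buyer's expected payment exceeds the expected shadow price of what she receives. Summing over buyers gives (3) as an upper bound. The two parts are proved in Appendices C and D.

**Corollary 1.** *For values uniform on $[0,1]$ and every branching network, $\mathrm{STM}[\kappa]$ is optimal among all IR and SP mechanisms, where*
$$\kappa=\frac12+\int_\kappa^1\Big(\frac1{H(v)}-1\Big)dv,\qquad H(v)=\mathbb E\big[v^{|T|}\big].$$

*Proof.* Here $S(p)=B(p)=p(1-p)$ and $\varphi(v)=2v-1$. The displayed equation is $\psi(\varphi(\kappa))=0$. It gives $\kappa\ge1/2$, so $\kappa+F(\kappa)/f(\kappa)=2\kappa\ge1$. ∎

For example, suppose each following is a line whose length is geometric with mean $\mu$. Then $1/H(v)-1=\mu(1-v)$, and
$$\kappa=\frac{\sqrt{1+\mu}}{1+\sqrt{1+\mu}}.$$
The distributions $F(v)=v^b$ on $[0,1]$, with $b\ge1$, are also peak-concave. For them, $\mathrm{STM}^*$ is optimal exactly when $\kappa\ge b/(b+1)$.

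## 6 Discussion

Theorem 3 raises two questions about branching networks.

1. When rewards help, how much can they add?
2. What can a seller achieve without knowing either distribution?

The answers below are proved in Appendix E.

### 6.1 Comparison

**Theorem 4.** *On every branching network with $k$ neighbors of the seller, whether or not $F$ is regular,*
$$\mathcal R^*\ge\frac{k}{k+1}\,\mathrm{OPT}.$$
*For each $k$, the constant cannot be increased, even if $F$ is regular and $\mathrm{OPT}$ is replaced by the best revenue of a deterministic, IR, non-deficit and SP mechanism.*

Thus $1+1/k$ is the supremum of the factors by which other IR and SP mechanisms improve on $\mathrm{STM}^*$ on these networks. By Theorem 2, no constant guarantee against Myerson's revenue holds for all networks and distributions, for any fixed $k$.

### 6.2 One More Neighbor

**Theorem 5.** *Enlarge a branching network by giving the seller one new neighbor with an independent following of law $\mathcal T$. Run STM on the enlarged network, with bids as scores and no reserve.*

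*The winner's value is distributed as $\max\{M,v'\}$, where $M$ is the highest value in the original network and $v'\sim F$ is independent. If $F$ is regular, the expected revenue is at least the benchmark $\mathrm{OPT}$ of the original network.*

In distribution, STM therefore loses exactly one buyer's following compared with the efficient allocation.

## 7 Conclusions

Expected revenue gives the comparison of Sybil-proof auctions that [6] asked for. With i.i.d. values, we found the order of the best guarantee on arbitrary networks. On branching networks, we found exactly when STM is optimal for peak-concave distributions, and how much it can lose in general.

Three questions remain. The distribution in Theorem 2 is irregular, and we have not determined the best guarantee for regular distributions on arbitrary networks. When the inequality in Theorem 3(1) fails, we improve on STM but do not identify the optimum. Finally, invitations are free in this model and STM makes them only weakly optimal, so costly invitations would need a different analysis.

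# Appendix

## A Proofs on Arbitrary Networks

### A.1 The Proof of Theorem 1

IR and non-deficit are immediate. The prices are nondecreasing: if $p_j\ge d_{j+1}$ then $p_{j+1}=p_j$, and otherwise $p_{j+1}\ge d_{j+1}>p_j$.

By Lemma 1, buyer $i$ cannot change her position or whether an earlier buyer takes the item. Her fake identities come later and face prices at least as high as hers. Hence PLM is SP.

Group $j$ has at most $J^{j-1}$ members, each of whom meets her price with probability at most $J^{-j}$. With probability at least $1-1/J$, nobody in the group does. By independence, each buyer in a group finds the item unsold with probability at least $(1-1/J)^J\ge1/4$.

Let $j\ge1$ be least with $n\le J^j$. Then $n\ge J^{j-1}$, so group $j$ is full and has at least $J^{j-1}/2$ members. With $R_j=p_j(1-F(p_j))$, the revenue is at least $J^{j-1}R_j/8$.

In the auction of Fact 1(1), sales at prices below $d_j$ contribute at most $d_j$. At higher prices, each bidder contributes at most $R_j$ in expectation. Since $d_jJ^{-j}\le R_j$,
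$$\mathrm{OPT}_n\le d_j+nR_j\le2J^jR_j.$$
This proves the revenue bound.

With prices $d_j$, put $W_j=\mathbb E[v;\,v\ge d_j]$. The same argument gives welfare at least $J^{j-1}W_j/8$, whereas
$$\mathbb E\max_i v_i\le d_j+J^j\,\mathbb E(v-d_j)^+=J^jW_j.\qquad∎$$

### A.2 The Proof of Theorem 2

For $1\le j\le K$, put
$$m_j=K^j,\qquad n_j=K^{K+2j},\qquad q_j=1/n_j.$$
Also put $m_0=1$ and $q_0=1-\sum_{j\ge1}q_j$. To draw a value from $F$, choose *level* $j$ with probability $q_j$, and then draw uniformly from $[0,m_j]$.

Let $P_n$ be the network with $r(s)=\{1,\dots,k\}$ and the path $k\to k+1\to\dots\to n$. Posting the price $m_j/2$ shows that
$$\mathrm{OPT}_{n_j}\ge\tfrac12m_j(1-e^{-1/2})\ge m_j/6. \tag{4}$$

Fix an IR and SP mechanism. If its expected revenue on $P_{n_K}$ is negative, the theorem holds for it. Assume otherwise.

For $i\ge k$, apply Lemma 2 to buyer $i$ in $P_i$, and write $u_i$ for her utility. Her following in $P_n$ is $T_i=(i+1,\dots,n)$. The function $u_i(\cdot,\emptyset)$ depends on $v_1,\dots,v_{i-1}$ but not on $n$. Define
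$$y_j=\frac{q_j}{m_j}\sum_{i=k}^{n_j}\mathbb E\,u_i(m_j,\emptyset).$$
Given all other values, Lemma 2(1) shows that the probability that $i$ has level $j$ and wins is
$$\frac{q_j}{m_j}\big(u_i(m_j,T_i)-u_i(0,T_i)\big). \tag{5}$$

**Step 1: $\sum_{j=1}^Ky_j\le2$.** On $P_{n_K}$, the buyers' total expected utility is $\mathcal{SW}-\mathcal R\le m_K$. Utilities are nonnegative and nondecreasing in a buyer's own value, so $\sum_{i\ge k}\mathbb E\,u_i(0,T_i)\le m_K$.

Sum the expectation of (5) over $i\ge k$ and $j\ge1$. There is one item, so Lemma 2(2) gives
$$1\ \ge\ \sum_{j=1}^Ky_j-m_K\sum_{j=1}^K\frac{q_j}{m_j}\ =\ \sum_{j=1}^Ky_j-\sum_{j=1}^KK^{-3j}.$$
The last sum is less than 1.

**Step 2: the welfare on $P_{n_j}$ is at most $m_j(y_j+4/K)$.** We cover all sales by four cases.

- *Some buyer has a level above $j$.* These profiles contribute at most $n_j\sum_{l>j}q_lm_l\le m_j\sum_{d\ge1}K^{-d}\le2m_j/K$.
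- *The winner has a level below $j$.* This contributes at most $m_{j-1}=m_j/K$.
- *The winner is some $i<k$ and has level $j$.* This contributes at most $kq_jm_j\le m_j/K$.
- *The winner is some $i\ge k$ and has level $j$, and nobody has a higher level.* Then $Z(T_i)\le m_j$. By Lemma 2(3), expression (5) is at most $q_ju_i(m_j,\emptyset)/m_j$. This case contributes at most $m_jy_j$.

By Step 1, some $j$ has $y_j\le2/K$. By Step 2 and (4), the welfare on $P_{n_j}$ is at most $6m_j/K\le36\,\mathrm{OPT}_{n_j}/K$. By IR, revenue is at most welfare. ∎

### A.3 The Proof of Observation 1

Let $c_1$ be the seller's neighbor. While $c_j$ invites exactly one buyer outside $\{c_1,\dots,c_j\}$, call that buyer $c_{j+1}$. Suppose the sequence stops at $c_\ell$. If $c_\ell$ invites at least two new buyers, give her the item for free. If she invites none, run Myerson's auction among $c_1,\dots,c_{\ell-1}$.

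Buyers outside the sequence cannot affect the outcome. A buyer $c_j$ with $j<\ell$ gets nothing if she withholds her successor. Otherwise her bid is either ignored or used in a truthful auction. Buyer $c_\ell$ either already gets the item for free or cannot get it at all.

The mechanism is therefore IC, IR and non-deficit. On a line it earns $\mathrm{OPT}_{n-1}$, which is at least $(1-1/n)\mathrm{OPT}_n$ by Fact 1(1) and symmetry. ∎

## B Proofs on STM

### B.1 The Proof of Lemma 3

Of any two leaders, one dominates the other, since otherwise each would outrank the other. Thus a leader wins exactly when none of her proper dominators is a leader. The top-ranked buyer is a leader exactly when her score is at least $z$. This proves the statements about the sale. IR and non-deficit are immediate.

Fix the reports of everyone except $i$. By Lemma 1, she cannot change whether a proper dominator of hers is a leader. If one is, none of her identities can win.

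Otherwise, let $P$ be the set of bids that make her a leader, and let $p=\inf P$, with $\inf\emptyset=\infty$. By Lemma 1, this upper interval is the same under all attacks. Her truthful utility is $(v_i-p)^+$.

Any reachable identity $i'\in\Phi$ satisfies $A(i)\subseteq A(i')$ and comes no earlier than $i$. So every bid that makes $i'$ a leader belongs to $P$. If $i'$ wins, it pays at least $p$. Nobody is ever paid, so no attack earns more than $(v_i-p)^+$. ∎

### B.2 The Proof of Lemma 4

Attaching a following to $i$ produces the same reports as an attack that leaves her own bid unchanged. By Lemma 1, it does not change whether she or any of her dominators is a leader. The event that $i$ wins is therefore determined by $v_i$ and the profile outside $T_i$. Given these data, $T_i$ has law $\mathcal T$. Summing over the countably many names proves the first assertion.

Since $\psi$ is absolutely continuous with derivative $1/h$, every real $y$ satisfies
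$$\mathbb E\,\psi\big(\max\{y,\sigma(Z)\}\big)=\psi(y)+\int_y^\infty\frac{1-h(t)}{h(t)}\,dt=y. \tag{6}$$

Now use the score $\sigma$, and let $w$ be the winner. Given the other reports, a buyer's winning bids are either empty or of the form in Fact 1(2). Hence $\mathcal R=\mathbb E[\sigma(v_w);\text{ sale}]$.

The winner outranks everyone in $A(w)$, so
$$\sigma(M)=\max\{\sigma(v_w),\sigma(Z(T_w))\}.$$
The first assertion and (6) give $\mathcal R=\mathbb E[\psi(\sigma(M));\text{ sale}]$, which is (2). The argument holds for any law of the seller's block. ∎

## C The Proof of Optimality

We prove Theorem 3(1). Put $\Psi(v)=\psi(\varphi(v))^+$, with $\Psi(-\infty)=0$. This function is nondecreasing, takes values in $[0,\bar v]$, and vanishes on $[0,\kappa]$. By (6),
$$\mathbb E\,\Psi(\max\{v,Z\})=\varphi(v)\qquad(\kappa\le v<\bar v). \tag{7}$$

Fix an IR and SP mechanism and a name $i$. Condition on the presence of $i$ and on the whole profile except $v_i$ and $T_i$. We shall prove
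$$\mathbb E[t_i]\le\mathbb E[\Psi(M)\pi_i]. \tag{8}$$
Removing the conditioning and summing over $i$ then gives $\mathcal R\le\mathbb E\Psi(M)=\mathcal R^*$. The summation is valid because $\sum_it_i^+\le\bar v$ by IR.

**Step 1: the consequence of peak-concavity.** For $L\in[0,\bar v]$, put
$$\gamma_L(v)=f(v)\big(L-\varphi(v)\big)=\Big(1-\frac L{\bar v}\Big)S'(v)+\frac L{\bar v}\big(1+B'(v)\big).$$
We have $S'(\kappa)=-f(\kappa)z^*\le0$. The assumed inequality gives $B'(\kappa)=(\bar v-\kappa)f(\kappa)-F(\kappa)\le0$. Thus $\kappa$ lies at or beyond both maximizers.

Both derivatives are therefore nonincreasing on $[\kappa,\bar v)$. On $(0,\kappa)$, each is at least its value at $\kappa$. Consequently,
$$\gamma_L\text{ is nonincreasing on }[\kappa,\bar v),\qquad \gamma_L(\kappa)\le1,\qquad \gamma_L(v)\ge\gamma_L(\kappa)\ \text{ for }0<v<\kappa. \tag{9}$$

**Step 2: the multipliers.** Let $o$ be the highest value in $A(i)$, or $-\infty$ if that set is empty. For a following $T$, define
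$$D_T(v)=f(v)\Big(\Psi\big(\max\{o,v,Z(T)\}\big)-\varphi(v)\Big),\qquad C_T(v)=D_T(\max\{v,\kappa\}).$$
We may assume $Z(T)<\bar v$, since this holds almost surely.

For $v\le\max\{\kappa,Z(T)\}$, we have $D_T(v)=\gamma_L(v)$ with the constant $L=\Psi(\max\{o,Z(T)\})$. Hence (9) gives the first two properties below. The third follows from (7) and the monotonicity of $\Psi$.

- (a) $C_T(v)\le D_T(v)$ on $(0,\bar v)$.
- (b) $C_T$ is nonincreasing on $[0,\max\{\kappa,Z(T)\}]$, and $C_T(0)\le1$.
- (c) $\mathbb E_{T\sim\mathcal T}\,C_T(v)\ge0$ on $(0,\bar v)$.

**Step 3: removing the dependence on the following.** Fix $T$ and put $\Delta(v)=u(v,T)-u(v,\emptyset)$. By Lemma 2, $\Delta$ is nonnegative and absolutely continuous, and it vanishes for $v\ge Z(T)$. Also $\Delta(0)\le u(0,T)$.

If $T\ne\emptyset$, integration by parts and (b) give
$$\int_0^{\bar v}C_T\Delta'\,dv=-C_T(0)\Delta(0)-\int_0^{Z(T)}\Delta\,dC_T\ \ge\ -u(0,T).$$
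If $T=\emptyset$, the integral is zero and the same lower bound holds. Since $\Delta'=x(\cdot,T)-x(\cdot,\emptyset)$ almost everywhere,
$$\int_0^{\bar v}C_T(v)\,x(v,T)\,dv+u(0,T)\ \ge\ \int_0^{\bar v}C_T(v)\,x(v,\emptyset)\,dv. \tag{10}$$

**Step 4: the payment bound.** Lemma 2(1) gives the payment identity
$$\mathbb E[t_i\mid T]=\int_0^{\bar v}\varphi(v)f(v)\,x(v,T)\,dv-u(0,T).$$
Using (a), $x\ge0$ and (10), we obtain
$$\mathbb E[\Psi(M)\pi_i-t_i\mid T]=\int_0^{\bar v}D_T(v)\,x(v,T)\,dv+u(0,T)\ \ge\ \int_0^{\bar v}C_T(v)\,x(v,\emptyset)\,dv.$$

The factor $x(v,\emptyset)$ is nonnegative and does not depend on $T$. Moreover, $|C_T(v)|\le\bar v f(\max\{v,\kappa\})+1$, so Fubini's theorem applies. Averaging over $T$ and using (c) proves (8). ∎

## D Proofs on Referral Rewards

### D.1 A Sybil-Proof Reward

Let $a$ be the seller's first neighbor. Choose parameters $0\le p\le c$ and $\delta>0$. Put $c'=\max\{c,p+\delta\}$, and choose $\rho\ge c'$.

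> **STM with a referral reward**
>
> 1. If someone in $A(a)$ bids at least $c$, run $\mathrm{STM}[c]$ and stop.
> 2. Put $e=\delta$ if someone in $\alpha(a)\setminus\{a\}$ bids at least $\rho$. Otherwise put $e=0$.
> 3. If $a$ bids at least $p+e$, she wins and pays $p$.
> 4. Otherwise pay $e$ to $a$. Run $\mathrm{STM}[c']$ if her bid is below $p$, and $\mathrm{STM}[\rho]$ if it is at least $p$.

**Lemma 5.** *This mechanism is IR, non-deficit and SP.*

*Proof.* In step 4, the bid of $a$ is below the reserve. Whenever a positive reward is paid, the item sells for at least $c'\ge p+\delta$. Non-deficit follows, and IR is immediate. For SP we consider three kinds of buyers.

*A buyer in $A(a)$.* All her reachable identities remain in $A(a)$. If step 1 does not apply, they all bid below $c$ and get nothing. Their outcome therefore always equals their outcome under $\mathrm{STM}[c]$, and Lemma 3 applies.

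*A buyer in $\alpha(a)\setminus\{a\}$.* She cannot affect the bid of $a$ or whether step 1 applies. If it applies, she faces $\mathrm{STM}[c]$. Otherwise, her identities receive their outcome under $\mathrm{STM}[c']$ when $v_a<p$, their outcome under $\mathrm{STM}[\rho]$ when $p\le v_a<p+\delta$, and nothing when $v_a\ge p+\delta$. Lemma 3 applies again.

*Buyer $a$.* She cannot affect whether step 1 applies, and Lemma 3 covers the case where it does. Otherwise her truthful utility is $\max\{v_a-p,e\}$. If one of her identities wins after an attack, her net payment is at least $p$.

Suppose instead that none of them wins, but she receives $\delta$. The top-ranked bidder then bids at least $\rho$, and the winner dominates that bidder. By Lemma 1 and $a\in r(s)$, every buyer who dominates a fake identity of $a$ is an identity of $a$. So the top-ranked bidder is a real buyer other than $a$.

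That buyer is outside $A(a)$. She is also reachable under truthful reports, as we see by contracting the identities of $a$ to one vertex. Thus $e=\delta$ under truthful reports too, and the attack gains nothing. ∎

### D.2 The Proof of Theorem 3(2)

Take $p=c=\kappa$, and fix $\rho$ with
$$\kappa+F(\kappa)/f(\kappa)<\rho<\bar v.$$
Let $0<\delta\le\rho-\kappa$ and $\eta=\Pr[Z\ge\rho]>0$.

The mechanism agrees with $\mathrm{STM}[\kappa]$ unless every value in $A(a)$ is below $\kappa$. Condition on that event. It has positive probability and does not affect the joint law of $v_a$ and $T_a$.

For $b\ge\kappa$, let $Q(b)$ be the expected revenue of $\mathrm{STM}[b]$ when $a$ and all of $A(a)$ bid below $b$. This equals the revenue of $\mathrm{STM}[b]$ on $T_a$ with $a$ as the seller. With $\Psi(v)=\psi(\varphi(v))^+$, Lemma 4 gives
$$Q(b)=\mathbb E[\Psi(Z);\,Z\ge b].$$
Every sale meets the reserve, so $Q(\rho)\ge\rho\eta$.

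The function $H$ is the generating function of $|T|$ evaluated at $F$. Since $F(\kappa)<1$, it is Lipschitz near $\kappa$. Also $\Psi$ is continuous and $\Psi(\kappa)=0$. Therefore
$$0\le Q(\kappa)-Q(\kappa+\delta)\le\Psi(\kappa+\delta)\big(H(\kappa+\delta)-H(\kappa)\big)=o(\delta).$$

The change in expected revenue from $\mathrm{STM}[\kappa]$ depends on $v_a$ as follows.

- If $v_a<\kappa$, it is $Q(\kappa+\delta)-Q(\kappa)-\delta\eta$.
- If $\kappa\le v_a<\kappa+\delta$, it is $Q(\rho)-(\kappa+\delta)\eta\ge\eta(\rho-\kappa-\delta)$.
- If $v_a\ge\kappa+\delta$, it is zero.

The average change is at least
$$\delta\eta\big(f(\kappa)(\rho-\kappa)-F(\kappa)\big)-o(\delta).$$
By the choice of $\rho$, this is positive for small $\delta$. ∎

## E The Proofs of the Comparisons

### E.1 The Proof of Theorem 4

Put $g(t)=\Pr[\sigma(M)\le t]$. The seller's neighbors have independent followings, so $g\le h^k$. Consequently,
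$$g(1-h)\le h^k(1-h)\le\frac{1-h^k}{k}\le\frac{1-g}{k}.$$

By (1) and (3),
$$z^*=\int_{z^*}^\infty\frac{1-h}{h}\,dt,\qquad \mathcal R^*=\int_{z^*}^\infty\frac{1-g}{h}\,dt.$$
It follows that
$$\mathrm{OPT}=\int_0^\infty(1-g)\,dt\le z^*+\int_{z^*}^\infty(1-g)\,dt=\int_{z^*}^\infty\frac{(1-g)+g(1-h)}{h}\,dt\le\Big(1+\frac1k\Big)\mathcal R^*.$$

**Tightness.** Fix $\varepsilon\in(0,1)$ and $\beta>1$, and put $\mu=1/\varepsilon$. The seller's block is a star with $k$ leaves. Each buyer has one child with probability $\mu/(1+\mu)$ and none otherwise. A following thus has mean size $\mu$.

Let $v=1-\varepsilon+\varepsilon X$, where $\Pr[X>t]=t^{-\beta}$ for $t\ge1$. This distribution is regular, with
$$\varphi(v)=1-\varepsilon+\varepsilon(1-1/\beta)X.$$

Write $\tau(t)=\Pr[\varphi(v)>t]$. Then $h=1/(1+\mu\tau)$ and $g=((1-\tau)h)^k$, so $(1-g)/h\le k(1+\mu)\tau$. Since $\mathbb EX=\beta/(\beta-1)$, we have
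$$\psi(1)=1-\mu\,\mathbb E(\varphi(v)-1)^+\ge0,$$
and hence $z^*\le1$. Using $z^*=\mu\int_{z^*}^\infty\tau\,dt$, we get
$$\mathcal R^*\le k(1+\mu)\int_{z^*}^\infty\tau\,dt=k(1+\varepsilon)z^*\le k(1+\varepsilon).$$

Now use Lemma 5 with $p=\delta=1$ and $c=\rho\ge2$. All values are at least 1, so this mechanism always earns at least 1. It earns at least $\rho-1$ when $v_a<2$ and another buyer has value at least $\rho$. Its expected revenue is therefore at least
$$1+(\rho-2)\Pr[v_a<2]\,\Pr[\text{some buyer other than }a\text{ has value at least }\rho].$$

As $\beta\downarrow1$, we have $\Pr[v<2]\to1/(1+\varepsilon)$ and $\Pr[v\ge\rho]\to\varepsilon/(\rho-1+\varepsilon)$. Then let $\rho\to\infty$. The number of buyers other than $a$ has mean $k(1+\mu)-1$, so by dominated convergence the bound tends to
$$1+\frac{\varepsilon\big(k(1+\mu)-1\big)}{1+\varepsilon}\ \ge\ 1+\frac{k}{1+\varepsilon}.$$
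Letting $\varepsilon\to0$ proves that $k/(k+1)$ cannot be increased. ∎

### E.2 The Proof of Theorem 5

Let $M^+$ be the highest value in the enlarged network, and let $w$ be the winner. Without a reserve, the item is always sold. We compute the distribution of $M^+$ in two ways.

The new neighbor and her following are independent of the original network, so
$$\Pr[M^+\le v]=\Pr[M\le v]\,F(v)\,H(v).$$
Also $M^+=\max\{v_w,Z(T_w)\}$, so Lemma 4 gives
$$\Pr[M^+\le v]=\Pr[v_w\le v]\,H(v).$$
Dividing by $H(v)>0$ proves the first assertion.

For regular $F$, Fact 1(2) gives $\mathcal R=\mathbb E\varphi(v_w)$ and $\mathbb E\varphi(v')=\underline v\ge0$. By Jensen's inequality,
$$\mathcal R=\mathbb E\max\{\varphi(M),\varphi(v')\}\ \ge\ \mathbb E\max\{\varphi(M),0\}=\mathrm{OPT}.\qquad∎$$
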